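# Online Path Learning with the Edit Distance under Full and Partial Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online path learning when the loss is the edit distance between the output of a path and a target sequence. For an ensemble of $r$ predictors with outputs of length $\ell$, the known bandit guarantee is informative only after about $r^\ell$ rounds. We prove that, with semi-bandit feedback, a number of rounds polynomial in $\ell$ brings the average regret below $\varepsilon\ell$, for every fixed $r$ and $\varepsilon$ and every alphabet. Full bandit feedback requires exponentially many rounds, even for $r=2$. For general automata with $M$ transitions, $\ell^{o(1)}\log M$ rounds suffice under full information and $M^{\ell^{o(1)}}$ under semi-bandit feedback, and we give lower bounds of the same form. The key component is a procedure that plays one path and predicts how most other paths would align with every part of the target.

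## 1. Introduction

In online path learning, the experts are the paths of a directed graph. When the loss is additive along the edges, their exponential number is no obstacle, under full information (Takimoto and Warmuth, 2003; Koolen et al., 2010) or bandit feedback (György et al., 2007).

The standard loss in speech and character recognition, the edit distance, is not additive. A central application is *ensemble structured prediction*: $r$ systems each propose $\ell$ words, and the learner decides which system to follow at each position. Can it compete with the best of the $r^\ell$ combinations if it sees only the words it selected and the reference?

Cortes et al. (2015) studied non-additive losses, including the edit distance, under full information. Cortes et al. (2019) treated the bandit settings, making count-based gains additive on an auxiliary automaton. They name the edit distance as a motivation, but their only guarantee that covers it is that of EXP3, which treats the paths as unrelated. We know of no better published bound.

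Our main result, Theorem 6, answers the question positively with polynomially many rounds. The table lists the rounds needed for average regret $\varepsilon\ell$, for small fixed $\varepsilon$. Here $M$ is the number of transitions and
$$Q(n)=n^{O(\log\log\log n/\log\log n)}=n^{o(1)}.$$

| Feedback | Automaton | Previous bound | New bound | Lower bound |
|---|---|---|---|---|
| Full information | any | $O(\ell\log M)$ | $O(Q(\ell)\log M)$ | $\ell^{\Omega(1/\log\log\ell)}\log M$ |
| Semi-bandit | any | $M^{O(\ell)}$ | $M^{O(Q(\ell))}$ | $M^{\ell^{\Omega(1/\log\log\ell)}}$ |
| **Semi-bandit** | **ensemble, $r$ fixed** | $r^{O(\ell)}$ | $\ell^{O(1)}$ | |
| Full bandit | ensemble, $r=2$ | $2^{O(\ell)}$ | | $2^{\Omega(\ell)}$ |

The first two lower bounds hold for $M$ large compared with $\ell$. All bounds count rounds. Our algorithms take exponential time, and Section 6 gives evidence that polynomial time is impossible.

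Our first tool estimates the edit distance from $\ell^{o(1)}$ symbols of the output, in the asymmetric query model of Andoni et al. (2010). It uses the observation of Mao and Rubinstein (2026) that alignments are nearly straight at most scales. It also uses a central idea of OpenAI (2026): refining a tree of estimates in passes, with an online learner choosing among nearly straight alignments. The main theorem of that work concerns running time, so we prove the query bound in full.

This tool alone cannot give a polynomial bound. Any such estimator reads $\ell^{\Omega(1/\log\log\ell)}$ symbols (Andoni et al., 2010), and importance weighting is exponential in that number. Our main contribution is a way around this barrier. Within a single round, the learner runs a list version of the halving algorithm (Littlestone, 1988; see also Moran et al., 2023) to predict the behavior of typical paths. Atypical paths are caught by local checks on $O(\log\ell)$ symbols each.

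Section 2 fixes the model, and Section 3 states the estimators. Sections 4 and 5 give the algorithms, and Section 6 the lower bounds. The proofs are in Appendix A.

## 2. Basic Notation and Setup

We use the model of Cortes et al. (2019). The *expert automaton* is acyclic and has $M$ transitions. We assume that all its accepting paths have the same length $\ell\ge2$. The *ensemble automaton* has $r\ge2$ parallel transitions at each of $\ell$ positions, so its paths form the set $[r]^\ell$.

At round $t$, each transition outputs a symbol of a finite alphabet $\Sigma$, and a path $\pi$ outputs the string $\mathrm{out}_t(\pi)$. The target $y_t$ has length at most $2\ell$; any other constant factor would do. Outputs and targets are arbitrary and fixed in advance.

The learner picks $\pi_t$ and suffers the edit distance $\mathrm{ed}(\mathrm{out}_t(\pi_t),y_t)$. Under *full information* it then sees $y_t$ and all outputs. Under *semi-bandit* feedback it sees $y_t$ and $\mathrm{out}_t(\pi_t)$. Under *full bandit* feedback it sees only its loss.

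The *regret* is the learner's expected total loss minus that of the best path. We say that $T_0$ *rounds suffice* if, for every $T\ge T_0$, some learner guarantees regret at most $\varepsilon\ell T$. Constants may depend on $\varepsilon$. By rescaling $\varepsilon$, it is enough to prove this up to an absolute constant factor.

We work with a gain. Give a pair of symbols weight $1$ if they are equal and $1/2$ otherwise, except that a pair containing the special *blank* symbol has weight $0$. Let $U(z,y)\in[0,|z|]$ be the largest weight of an order-preserving matching between $z$ and $y$. For strings without blanks,
$$\mathrm{ed}(z,y)=|z|+|y|-2U(z,y).$$
The value $U(z'z'',y)$ is the maximum of $U(z',y')+U(z'',y'')$ over splits $y=y'y''$. Blanking or deleting one symbol lowers $U$ by an amount in $[0,1]$.

*Hedge* with rate $\beta$ gives each of $N$ experts a probability proportional to $\exp(\beta\cdot\text{past gain})$. If the gains of step $t$ lie in an interval of length $\omega_t$, the standard analysis by Hoeffding's lemma (Cesa-Bianchi and Lugosi, 2006, Chapter 2) bounds its regret by
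$$\frac{\ln N}{\beta}+\frac\beta8\sum_t\omega_t^2. \tag{1}$$
For gains in $[0,\omega]$ and a tuned rate, this is at most $\omega\sqrt{T\ln N}$.

## 3. Probes for the Edit Distance

Let $B(n)=\lfloor(\log_2n)^{1/30}\rfloor$. Write $z_S$ for the restriction of $z$ to a set $S$ of positions. We fix an increasing function $Q$ of the order given above, large enough for the next two statements.

**Theorem 1.** *There is an absolute constant $C$ such that, for all large $n$, there are a random set $S\subseteq[n]$ with $|S|\le Q(n)$ and a function $\Phi$ with values in $[0,n]$ satisfying*
$$\mathbb E\,|\Phi(S,z_S,y)-U(z,y)|\le Cn/B(n)$$
*whenever $|z|=n$ and $|y|\le nB(n)$. The law of $S$ depends only on $n$.*

For ensembles we need a very small failure probability, and a description of the symbols read whose length does not depend on $\Sigma$.

**Lemma 2.** *Fix $\Lambda\ge1$. Let $s$ be large enough, let $h\ge1$ be an integer, and put $b=hs$. There is a random $s$-probe, consisting of at most $hQ(s)$ positions of $[b]$, each with a hash function taking at most $2^{Q(s)}$ values, with the following property. Whenever $|z|=b$ and $|y|\le\Lambda b$, the probe, the string $y$ and the hashed symbols of $z$ at those positions determine an estimate in $[0,b]$ with*
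$$\Pr\big[\,|\text{estimate}-U(z,y)|>\eta(s)\,b\,\big]\le s^{-5h},\qquad \eta(s)=\frac{10C+\Lambda+1}{B(s)}.$$

## 4. Algorithms for General Automata

Take $S$ and $\Phi$ from Theorem 1 with $n=\ell$, and define
$$g_t(\pi)=\mathbb E_S\,\Phi(S,\mathrm{out}_t(\pi)_S,y_t).$$
For large $\ell$, this is within $\varepsilon\ell$ of the true gain of every path. For the remaining, bounded, values of $\ell$, take $S=[\ell]$ and $\Phi=U$.

### 4.1 Full Information: Probe Hedge Algorithm

For a distribution $p$ on paths, let $p_S$ be the law of the tuple $\pi_S$ of transitions at the positions $S$. Let $H(p)$ be the entropy of $p_S$, averaged over $S$. In the spirit of Component Hedge (Koolen et al., 2010), the learner samples from a maximizer $p_t$ of $\beta\sum_{t'<t}\langle p,g_{t'}\rangle+H(p)$.

**Theorem 3.** *Under full information, $O(Q(\ell)\log M)$ rounds suffice.*

### 4.2 Semi-Bandit: Probe Sampling Algorithm

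The learner runs Hedge on estimates $\hat g_t$. With probability $1-\varepsilon$, it samples from Hedge and sets $\hat g_t=0$. Otherwise it draws $S$, picks a tuple $a$ uniformly among the $N_S$ possible values of $\pi_S$, and plays a path through $a$. It then sets
$$\hat g_t(\pi)=\frac{N_S}{\varepsilon}\,\mathbf 1\{\pi_S=a\}\,\Phi(S,\mathrm{out}_t(\pi)_S,y_t).$$

**Theorem 4.** *Under semi-bandit feedback, $M^{O(Q(\ell))}$ rounds suffice.*

## 5. Ensemble Structured Prediction

### 5.1 Predicting Block Tables

Put $\Lambda=2/\varepsilon$. Let $s_0$ be the least power of two above both $r^{20}$ and a large constant depending on $\varepsilon$. Let $h_0$ be the least power of two with $2^{h_0}\ge2\ell+1$. Cut the positions into blocks of length $b=h_0s_0$, ignoring the remainder. For fixed $r$, we have $b=O(\log\ell)$.

Fix a round and a block. Let $\mathcal I$ be the set of intervals of $y$ of length at most $\Lambda b$, including empty ones, so that $|\mathcal I|\le4^{h_0}$. The *table* of a path $\pi\in[r]^b$ through the block is
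$$G(\pi)=\big(U(\mathrm{out}(\pi),y_I)/b\big)_{I\in\mathcal I}\in[0,1]^{\mathcal I}.$$
Tables are compared in the supremum norm. Applying one probe with every $y_I$, and dividing by $b$, gives an estimated table.

**Lemma 5.** *Let $p$ be any distribution on $[r]^b$, and let at most $h_0Q(s_0)$ positions be reserved. The learner can choose, at random and in advance, one transition at each other position so that the following holds. From their outputs and $y$, it can compute tables $\hat G(\pi)\in[0,1]^{\mathcal I}$ for all $\pi$ with*
$$\mathbb E\,\mathbb E_{\pi\sim p}\|\hat G(\pi)-G(\pi)\|\le\varepsilon,$$
*whatever the outputs and the target are.*

### 5.2 Semi-Bandit: Predict-and-Check Algorithm

Lemma 5 says nothing about paths of small probability, and the best path may be one of them. We therefore add a bonus whose expectation covers the prediction error of *every* path. The bonus is small on average, because the predictions are good on average. Upward-biased gain estimates go back to Auer et al. (2002).

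Given one table $G_j$ for each block $j$, define
$$F(G)=b\,\max\sum_jG_j(I_j),$$
where the maximum is over disjoint intervals $I_1,I_2,\ldots\in\mathcal I$ in left-to-right order.

The learner runs Hedge over $[r]^\ell$, with distribution $p_t$. With probability $1-\varepsilon$, it samples from $p_t$ and sets $\hat g_t=0$. Otherwise it does the following in each block $j$.

1. It draws an $s_0$-probe with position set $S_j$, and plays independent uniform transitions on $S_j$. Let $\tilde G_j(\pi)$ be the table this probe gives on the output of $\pi$. It is observable when $\pi$ agrees with $\pi_t$ on $S_j$.
2. It applies Lemma 5 to the marginal of $p_t$ on the block, with $S_j$ reserved, and obtains $\hat G_j$.

It then sets
$$\hat g_t(\pi)=\frac1\varepsilon\Big(F(\hat G(\pi))+b\sum_j r^{|S_j|}\,\mathbf 1\{\pi_{S_j}=(\pi_t)_{S_j}\}\,\|\hat G_j(\pi)-\tilde G_j(\pi)\|\Big).$$
If $b>\varepsilon\ell$, the learner uses Probe Sampling instead.

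**Theorem 6.** *For every $\varepsilon>0$ and $r\ge2$ there is $c=c(r,\varepsilon)$ such that $\ell^{c}$ rounds of semi-bandit feedback suffice on the ensemble automaton, for every $\ell$ and every alphabet. For fixed $\varepsilon$, one can take $c=r^{o(1)}$ as $r\to\infty$.*

## 6. Lower Bounds

Theorem 6 fails if the learner sees only its loss.

**Theorem 7.** *Let $r=2$ and let $\ell$ be a multiple of $5$. Under full bandit feedback, every learner has regret at least $\ell T/10$ on some instance whenever $T\le e^{\ell/30}/2$.*

Nor can the bound of Theorem 6 be made polynomial in $r$ and $\ell$ jointly. The next theorem shows this. It also shows that $\log Q(\ell)$ in Theorems 3 and 4 is optimal up to a factor $O(\log\log\log\ell)$.

**Theorem 8.** *For infinitely many $\ell$ there are $m=\ell^{\Omega(1/\log\log\ell)}$ and a prime $q=O(\log\ell)$ with the following property. On the ensemble automaton with $r=q^v$ and $v\ge\ell$, every learner has regret at least $\ell T/2$ on some instance if*

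1. *the feedback is full information and $T\le mv$, or*
2. *the feedback is semi-bandit and $T\le r^{m-1}/4$.*

The proof implements the sum-check protocol for inner products (Lund et al., 1992; Aaronson and Wigderson, 2009) by nested shifts like those of Andoni et al. (2010). Chen et al. (2019) earlier connected interactive proofs with string alignment.

**Remark.** The same construction with $v=1$ turns each linear equation over $\mathbb F_q$ in $m$ unknowns into one round. If the right-hand sides are uniformly random, every learner has expected loss at least $0.85\ell$ per round. If a hidden solution satisfies each equation with probability $0.9$, some path has expected loss at most $0.11\ell$. A full-information learner with regret $\ell T/2$, using time and rounds polynomial in $r\ell$, would therefore solve the decision version of learning parity with noise over $\mathbb F_q$ in time $m^{O(\log\log m)}$.

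## 7. Conclusion and Open Problems

A fixed ensemble can be trained for the edit distance in polynomially many rounds when the learner sees its own output and the reference, and not when it sees only its loss. Three questions remain.

1. Must the exponent in Theorem 6 depend on $r$ and $\varepsilon$? Ours is exponential in a power of $1/\varepsilon$.
2. Does the theorem extend to all automata of bounded width? Our learner splices paths at arbitrary positions.
3. What is the best possible running time?

## References

- S. Aaronson and A. Wigderson. Algebrization: a new barrier in complexity theory. *ACM Trans. Comput. Theory*, 2009.
- A. Andoni, R. Krauthgamer and K. Onak. Polylogarithmic approximation for edit distance and the asymmetric query complexity. *FOCS*, 2010.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
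- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge, 2006.
- L. Chen, S. Goldwasser, K. Lyu, G. Rothblum and A. Rubinstein. Fine-grained complexity meets IP = PSPACE. *SODA*, 2019.
- C. Cortes, V. Kuznetsov, M. Mohri and M. Warmuth. On-line learning algorithms for path experts with non-additive losses. *COLT*, 2015.
- C. Cortes, V. Kuznetsov, M. Mohri, H. Rahmanian and M. Warmuth. Online non-additive path learning under full and partial information. *ALT*, 2019.
- M. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.*, 2008.
- A. György, T. Linder, G. Lugosi and G. Ottucsák. The on-line shortest path problem under partial monitoring. *JMLR*, 2007.
- W. Koolen, M. Warmuth and J. Kivinen. Hedging structured concepts. *COLT*, 2010.
- N. Littlestone. Learning quickly when irrelevant attributes abound. *Mach. Learn.*, 1988.
- C. Lund, L. Fortnow, H. Karloff and N. Nisan. Algebraic methods for interactive proof systems. *J. ACM*, 1992.
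- X. Mao and A. Rubinstein. Approximation schemes for edit distance and LCS in quasi-strongly subquadratic time. arXiv:2603.29702, 2026.
- S. Moran, O. Sharon, I. Tsubari and S. Yosebashvili. List online classification. *COLT*, 2023.
- OpenAI. An almost-linear approximation scheme for edit distance. Preprint, github.com/openai/math, 2026.
- E. Takimoto and M. Warmuth. Path kernels and multiplicative updates. *JMLR*, 2003.
- Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 1985.

## Appendix A. Proofs

### A.1 Proof of Theorem 1

Put
$$B=B(n),\quad d=\lceil\log_Bn\rceil,\quad K=\lceil d/B\rceil,\quad \delta=B^{-8},\quad \zeta=B^{-32}.$$
For large $n$, we have $B^{29}\le d\le B^{30}$. Pad $z$ with blanks to length $B^d\le Bn$, and pad $y$ to length $B^{d+1}$.

**States and actions.** Place the symbols of $z$ at the leaves of a complete $B$-ary tree. Let $v$ be a node of height $h$, with substring $z_v$ and children $v_1,\dots,v_B$.

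A *state* of $v$ is an interval $I=(s,t]$ of $y$, with $s\le t$ multiples of $\max(1,\zeta B^h)$. Put
$$\mathrm{dist}(I,I')=\frac{|s-s'|+|t-t'|}{B^h},\qquad G_v(I)=\frac{U(z_v,y_I)}{B^h}.$$
The function $G_v$ is $1$-Lipschitz, with values in $[0,1]$.

An *action* $A$ at $I$ splits $I$ into consecutive states $A_1,\dots,A_B$ of the children. Every action satisfies $\mathrm{avg}_jG_{v_j}(A_j)\le G_v(I)$. Rounding down the cuts of an optimal split gives an action $A^*$ that attains $G_v(I)$ up to $2\zeta$.

An action is *straight* if each cut is within $\delta B^{h-1}$ of the corresponding cut of the equal split. A state has at most $\zeta^{-B}$ straight actions.

**Passes.** For $k=1,\dots,K$ we build functions $u_v^k$ from states to $[0,1]$. At leaves, $u_v^k=G_v$. At a state $I$ of an internal node, set $m_0(I)=0$ and
$$f_k(A)=\mathrm{avg}_j\,u^k_{v_j}(A_j),\qquad m_k(I)=\max_{k'\le k}\max_Af_{k'}(A),\qquad x_k(A)=\big(f_k(A)-m_{k-1}(I)\big)_+.$$
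Draw a straight action $A^k(I)$ from Hedge with rate $B^5$ and past gains $x_1,\dots,x_{k-1}$. For functions $\varphi_j$ on the states of the children, define
$$\Psi_v^k(\varphi)(I)=\max_{I':\,\mathrm{dist}(I,I')\le1}\Big[\max\big\{m_{k-1}(I'),\ \mathrm{avg}_j\,\varphi_j(A^k(I')_j)\big\}-\mathrm{dist}(I,I')\Big].$$
The average is omitted if $I'$ has no straight action.

This operator is non-expansive in the supremum norm. On $[0,1]$-valued inputs the restriction on $I'$ has no effect, so the output is $[0,1]$-valued and $1$-Lipschitz.

We construct $u_v^k$ below, using only randomness in the subtree of $v$, so that with probability at least $1-1/n$,
$$\|u_v^k-\Psi_v^k(u^k_{v_1},\dots,u^k_{v_B})\|\le\zeta\quad\text{for all internal }v\text{ and all }k. \tag{2}$$

**Accuracy.** Under (2), induction on the height gives $u_v^k\le G_v+d\zeta$. Also $u_v^k(I)\ge m_{k-1}(I)+x_k(A^k)-\zeta$, while $f_k(A^*)\le m_{k-1}(I)+x_k(A^*)$. Hence
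$$\sum_k\big(f_k(A^*)-u_v^k(I)\big)\le K\zeta+\sum_k\big(x_k(A^*)-x_k(A^k)\big), \tag{3}$$
where $x_k(A^k)$ is read as $0$ if there is no straight action. Since $0\le x_k\le m_k-m_{k-1}$, the last sum is always at most $1$.

Suppose $A^*$ is straight. Under (2), each $u^k_{v_j}$ is within $\zeta$ of a $1$-Lipschitz function. So on straight actions $x_k$ varies by at most
$$\omega_k=\min(5\delta,\ m_k-m_{k-1}),\qquad\text{and}\qquad\sum_k\omega_k^2\le5\delta.$$
The children's functions are independent of the draws at $v$. By (1), the last sum in (3) therefore has expectation at most $32B^{-4}\ln B+B^{-3}+1/n=O(B^{-3})$.

Let $\Delta_v(I)=G_v(I)-\mathbb E\,\mathrm{avg}_k\,u_v^k(I)$. The failure of (2) contributes $O(1/n)\le\zeta$, so
$$\Delta_v(I)\le\mathrm{avg}_j\,\Delta_{v_j}(A_j^*)+4\zeta+\frac{O(B^{-3})+\mathbf 1\{A^*\text{ not straight}\}}{K}. \tag{4}$$

Now start at the root with all of $y$, and repeatedly apply $A^*$ and move to a uniform child. The slope $X=|I|/B^h$ is a nonnegative martingale starting at $B$. Stop at a leaf or when $X>B^3$. The latter has probability at most $B^{-2}$.

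The stopped slope is at most $B^4$, so its second moment is at most $B^5$. At a step that is not straight, the children's slopes satisfy $\mathrm{avg}_j|X_j-X|>\delta/B$, so the conditional variance is at least $B^{-18}$. The expected number of such steps is thus at most $B^{23}$. Summing (4) gives
$$\Delta_{\rm root}\le B^{-2}+4\zeta d+\frac{O(dB^{-3})+B^{23}}K=O(B^{-2}).$$
Together with the upper bound on $u_v^k$, this shows that $B^d\,\mathrm{avg}_k\,u^k_{\rm root}$, evaluated on all of $y$, estimates $U(z,y)$ with expected absolute error $O(n/B)$.

**Achieving (2).** We use multilevel control variates (cf. Giles, 2008). Put $J=\lceil33\log_2B\rceil$ and $L=J^2$. The *base* of a node $v$ of height $h\ge1$ is its set of descendants at height $L\lfloor(h-1)/L\rfloor$.

Fix $k$. Condition on the earlier passes, on the draws $A^k$, and on the functions $u^k$ at the base. Let $\psi_w=u_w^k$ on the base, and obtain $\psi_w$ above the base by applying the operators $\Psi_w^k$ exactly.

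In one *run*, each node $w$ above the base samples $J^6$ children, independently and uniformly. Define functions $\varphi_w^i$ for $0\le i\le J$ as follows. On the base, they all equal $\psi_w$. Above it, $\varphi_w^0=0$, and $\varphi_w^i$ is given by the formula for $\Psi_w^k$ with the average replaced by
$$\mathrm{avg}_{\rm all}\,\varphi^{i-1}+\mathrm{avg}_{\rm sample}(\varphi^i-\varphi^{i-1}).$$
This differs from $\mathrm{avg}_{\rm all}\,\psi$ by
$$\mathrm{avg}_{\rm sample}(\varphi^i-\psi)+(\mathrm{avg}_{\rm all}-\mathrm{avg}_{\rm sample})(\varphi^{i-1}-\psi).$$

Fix a state $I$ of $v$. The value $\varphi_v^J(I)$ depends on at most $(B\zeta^{-3})^{L+1}=e^{O(J^3)}$ pairs of a node and a state. Let $e_i(a)$ be the largest value of $|\varphi^i-\psi|$ over those pairs lying $a$ levels above the base.

A node's sample is independent of its children's functions. Apply Hoeffding's inequality to the second term above, with failure probability $2e^{-J^4/72}$ each time. By a union bound, with probability at least $0.9$,
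$$e_i(a)\le e_i(a-1)+\frac{e_{i-1}(a-1)}{6J}\qquad\text{for all } i,a\ge1.$$
Since $e_0\le1$ and $e_i(0)=0$, we get $e_J(a)\le\binom LJ(6J)^{-J}\le2^{-J}\le\zeta/2$.

Let $u_v^k$ be the pointwise median of $\varphi_v^J$ over $B^{31}$ independent runs, clipped to $[0,1]$. There are only $e^{O(B^{30})}$ triples $(v,k,I)$. So with probability at least $1-1/n$, every $u_v^k$ is within $\zeta/2$ of its $\psi_v$. The children of $v$ either form its base or have the same base height as $v$. Non-expansiveness now gives (2).

**Symbols read.** Which functions are needed to compute which others depends only on the samples. Follow a chain of such dependencies from the root to a leaf. Each of its $d$ steps goes to one of:

- a sampled child, with at most $J^6$ choices;
- any child with $i$ decreased, with $B$ choices;
- any child in an earlier pass, with at most $BK$ choices.

There are fewer than $K$ steps of the third kind. A new run is entered at most $P=d/L+K+1$ times, and each run contains at most $J$ steps of the second kind. So the number of chains is at most
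$$K\,(3J^6)^d\,(BK)^K\,(B^{31+J})^P=e^{O(d\log J)}\le Q(n).$$
Let $S$ be the set of positions in $[n]$ that are reached. Define $\Phi$ by clipping the estimate to $[0,n]$ and averaging over the randomness, given $S$. ∎

### A.2 Proof of Lemma 2

Write $B=B(s)$ and cut $z$ into $h$ pieces of length $s$. Independently for each piece, draw $O(\ln^2s)$ sets from Theorem 1 and a uniformly random map from $\Sigma$ to $\lceil e^{2\ln^2s}\rceil$ values. Blanks stay blank.

For a substring $w$ of $y$ with $|w|\le Bs$, estimate $U(\text{piece},w)$ by the median of the estimates for the hashed strings. Hashing preserves $U$ if it is injective on the at most $(B+1)s$ symbols involved. By Markov's and Hoeffding's inequalities, the error exceeds $10Cs/B$ with probability at most $e^{-\ln^2s}$. Call this a failure. For longer $w$, use the estimate $0$.

Output the largest sum of estimates over all splits of $y$ into $h$ parts. There are at most $(e(\Lambda s+1))^h\le s^{2h}$ splits, and each has at most $\Lambda h/B$ long parts. For a fixed split, failures are independent, so more than $h/B$ occur with probability at most
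$$2^he^{-(h/B)\ln^2s}\le s^{-7h}.$$
Thus, with probability at least $1-s^{-5h}$, every split is evaluated within $\eta(s)b$. ∎

### A.3 Proofs of Theorems 3 and 4

By Pinsker's and Jensen's inequalities, $H$ is $1$-strongly concave for the seminorm $\|p\|=\mathbb E_S\|p_S\|_1$. Also $0\le H\le Q\ln M$, where $Q$ bounds $|S|$. Adding the optimality inequalities for $p_t$ and $p_{t+1}$ gives
$$\|p_{t+1}-p_t\|^2\le\beta\langle p_{t+1}-p_t,g_t\rangle\le\beta\ell\,\|p_{t+1}-p_t\|.$$
Hence $\langle p_{t+1}-p_t,g_t\rangle\le\beta\ell^2$. By the usual be-the-leader induction, playing $p_{t+1}$ at round $t$ has regret at most $Q\ln M/\beta$. With $\beta$ tuned, the regret for the gains $g_t$ is at most $2\ell\sqrt{TQ\ln M}$. This proves Theorem 3.

In Probe Sampling, $\hat g_t$ is unbiased for $g_t$ and lies in $[0,\ell M^Q/\varepsilon]$. There are at most $M^\ell$ paths, and exploration costs at most $\varepsilon\ell T$. Since $\ell\le M$, Theorem 4 follows from (1). ∎

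### A.4 Proof of Lemma 5

Define powers of two $s_0<s_1<\dots<s_n=b$ by
$$\log_2s_{i+1}=\min\{\lceil1.1\log_2s_i\rceil,\ \log_2b\}.$$
Put $h_i=b/s_i$, $\eta_i=\eta(s_i)$ and $K_i=\lceil s_i^{0.3}\rceil$. Then $h_i/h_{i+1}\le2s_i^{0.1}$. Since $\log s_i$ grows geometrically for $i<n$, a large enough $s_0$ ensures
$$38\sum_{i<n}\eta_i+\sum_{i<n}s_i^{-0.1}\le\varepsilon. \tag{5}$$

**What is played.** There are stages $i=0,\dots,n-1$. Stage $i$ draws $K_i$ paths from $p$ and one $s_i$-probe for each, all independently.

Process the probes in order, stage by stage. Each probe claims those of its positions that are neither reserved nor already claimed, and there the learner follows the corresponding path. Unclaimed positions are filled arbitrarily.

The learner can then evaluate each probe on the output of its path, with the reserved and previously claimed positions blanked. Call the resulting table the *label* of that path.

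Stages $i,i+1,\dots$ together claim at most $\sum_{i'\ge i}K_{i'}h_{i'}Q(s_{i'})\le\eta_ib$ positions. Let $G^i(\pi)$ be the table of $\pi$ with all positions blanked that are reserved or claimed before stage $i$. For every $\pi$,
$$\|G^i(\pi)-G^n(\pi)\|\le\eta_i,\qquad\|G(\pi)-G^n(\pi)\|\le2\eta_0. \tag{6}$$

**One stage.** For each $\pi$ we construct sets of intervals
$$\mathcal I=W_0(\pi)\supseteq W_1(\pi)\supseteq\cdots,\qquad|W_i(\pi)|\le4^{h_i},$$
where $W_i$ depends only on $y$ and the stages before $i$. Condition on those stages. Within stage $i$, tables for $\pi$ are compared only on $W_i(\pi)$, and distances over the empty set are $0$.

Draw one further $s_i$-probe, which is not played. A *hypothesis* assigns a hash value to each of the $r$ transitions at each position of this probe. It thereby yields a table for every $\pi$. There are at most $2^{rh_iQ(s_i)^2}$ hypotheses. The *true* hypothesis lists the hashed outputs, blanked as in $G^i$.

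Let $\pi^1,\dots,\pi^{K_i}$ be the paths of the stage. Each probe is independent of the string it is applied to and of $W_i(\pi^k)$. By Lemma 2, except with probability $2K_i4^{h_i}s_i^{-5h_i}\le s_i^{-4}$, both of the following hold for all $k$:

- the table of the true hypothesis for $\pi^k$ is within $\eta_i$ of $G^i(\pi^k)$;
- the label of $\pi^k$ is within $2\eta_i$ of $G^i(\pi^k)$, the extra $\eta_i$ covering positions claimed during the stage.

Call this the good event.

Let $V_0$ contain all hypotheses. Let $V_k$ contain those in $V_{k-1}$ whose table for $\pi^k$ is within $3\eta_i$ of the label. On the good event, the true hypothesis is never removed.

Given a set $V$ of hypotheses and a path $\pi$, call a vector indexed by $W_i(\pi)$ *heavy* if more than $2^{-h_{i+1}}|V|$ members of $V$ give a table for $\pi$ within $3\eta_i$ of it. Let $\mathcal C(V,\pi)$ be a maximal set of heavy vectors at pairwise distances above $6\eta_i$. Their $3\eta_i$-balls are disjoint, so
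$$|\mathcal C(V,\pi)|<2^{h_{i+1}}. \tag{7}$$

Say that $V$ *errs* on $\pi$ if no member of $\mathcal C(V,\pi)$ is within $8\eta_i$ of $G^i(\pi)$. Suppose that the good event holds and $V_{k-1}$ errs on $\pi^k$. By maximality, the label of $\pi^k$ is not heavy, so $|V_k|\le2^{-h_{i+1}}|V_{k-1}|$. The number of such $k$ is therefore at most
$$rQ(s_i)^2\,h_i/h_{i+1}\le2Q(s_i)^2s_i^{0.15},$$
where we used $r\le s_i^{0.05}$.

Draw $k$ uniformly from $[K_i]$ and put $\mathcal C_i(\pi)=\mathcal C(V_{k-1},\pi)$. Each $\pi^k$ has law $p$ and is independent of $V_{k-1}$. So for a fresh $\pi\sim p$,
$$\Pr[V_{k-1}\text{ errs on }\pi]\le\frac{2Q(s_i)^2s_i^{0.15}}{K_i}+s_i^{-4}\le s_i^{-0.1}. \tag{8}$$

Finally, as in minimum distance estimation (Yatracos, 1985), choose for each pair of distinct members of $\mathcal C_i(\pi)$ an interval in $W_i(\pi)$ where they differ most. These intervals form $W_{i+1}(\pi)$. By (7), $|W_{i+1}(\pi)|\le4^{h_{i+1}}$. Since $h_n=1$, the last list has at most one member, and $W_n(\pi)=\emptyset$.

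**The prediction.** Call a table in $[0,1]^{\mathcal I}$ *admissible* for $\pi$ if, for every $i<n$, it is within $9\eta_i$ on $W_i(\pi)$ of some member of $\mathcal C_i(\pi)$. Let $\hat G(\pi)$ be an admissible table, or zero if there is none.

Let $Y,Y'$ be admissible, with corresponding members $c,c'$ of $\mathcal C_i(\pi)$. By the choice of $W_{i+1}$,
$$\|Y-Y'\|_{W_i}\le\|c-c'\|_{W_i}+18\eta_i=\|c-c'\|_{W_{i+1}}+18\eta_i\le\|Y-Y'\|_{W_{i+1}}+36\eta_i.$$
Hence any two admissible tables are within $36\sum_i\eta_i$ on all of $\mathcal I$.

By (6) and (8), $G^n(\pi)$ is admissible except with probability $\sum_is_i^{-0.1}$. The lemma now follows from (5) and (6). ∎

### A.5 Proof of Theorem 6

Suppose first that $b\le\varepsilon\ell$. Fix a round, condition on the past, and write $U(\pi)$ for the true gain.

In an optimal split of $y$, at most $2\ell/(\Lambda b)=\varepsilon\ell/b$ blocks receive an interval longer than $\Lambda b$. Discarding these blocks and the remainder gives
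$$U(\pi)-2\varepsilon\ell\le F(G(\pi))\le U(\pi).$$
Let $D(\pi)=b\sum_j\mathbb E\|\hat G_j(\pi)-G_j(\pi)\|$, with the expectation taken over an exploration round. By the definition of $F$,
$$|\mathbb E\,F(\hat G(\pi))-F(G(\pi))|\le D(\pi).$$

Given the probes, neither $\hat G_j(\pi)$ nor $\tilde G_j(\pi)$ depends on the transitions played on $S_j$. So the $j$th term of the sum in $\hat g_t(\pi)$ has expectation $\mathbb E\|\hat G_j(\pi)-\tilde G_j(\pi)\|$. By Lemma 2,
$$\mathbb E\|\tilde G_j(\pi)-G_j(\pi)\|\le\eta(s_0)+4^{h_0}s_0^{-5h_0}\le\varepsilon.$$
The whole bonus thus has expectation within $\varepsilon\ell$ of $D(\pi)$. The factor $1/\varepsilon$ cancels the exploration probability, so for *every* path,
$$U(\pi)-3\varepsilon\ell\le\mathbb E\,\hat g_t(\pi)\le U(\pi)+2D(\pi)+\varepsilon\ell.$$

Lemma 5 gives $\langle p_t,D\rangle\le\varepsilon\ell$. For any comparator $\pi^*$ we conclude that
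$$U(\pi^*)-\langle p_t,U\rangle\le\mathbb E\big[\hat g_t(\pi^*)-\langle p_t,\hat g_t\rangle\big]+6\varepsilon\ell.$$

The estimates lie in $[0,2\ell r^{\kappa}/\varepsilon]$, where $\kappa=h_0Q(s_0)$. Sum over rounds, apply (1), and add the cost of exploration. The regret for $U$ is at most
$$7\varepsilon\ell T+\frac{2\ell r^{\kappa}}{\varepsilon}\sqrt{T\ell\ln r}.$$
This is at most $8\varepsilon\ell T$ once $T\ge4r^{2\kappa}\ell\ln r/\varepsilon^4$. Since $h_0=O(\log\ell)$, the threshold is $\ell^{O(Q(s_0)\log r)}$. Since $s_0=O(r^{20})$, its exponent is $r^{o(1)}$.

If $b>\varepsilon\ell$, then $\ell=O(r^{40})$. Theorem 4 gives the threshold $(r\ell)^{O(Q(\ell))}\le\ell^{O(Q(\ell)\log r)}$, whose exponent is again $r^{o(1)}$. ∎

### A.6 Proof of Theorem 7

Let predictor $a\in\{0,1\}$ output the symbol $(i,a)$ at position $i$. Draw $\theta\in\{0,1\}^{3\ell/5}$ uniformly, and use in every round the target
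$$\#^{2\ell/5}\,(1,\theta_1)\cdots(3\ell/5,\theta_{3\ell/5}).$$
A path that follows $\theta$ has loss at most $4\ell/5$.

Consider a path that agrees with $\theta$ in $k$ positions. Any alignment that matches two equal symbols makes at least $2\ell/5$ insertions, so it costs at least $2\ell/5+\ell-k$. Hence every loss is at least $4\ell/5$, and the loss is exactly $\ell$ when $k\le2\ell/5$.

For a path independent of $\theta$, Hoeffding's inequality gives $\Pr[k>2\ell/5]\le e^{-\ell/30}$. Apply this to the $T$ paths that the learner plays when every reported loss is $\ell$. With probability at least $1/2$, it suffers $\ell$ in every round. ∎

### A.7 Proof of Theorem 8

Let $k\ge2$ and take a prime $q\in[400k,800k]$. Put $m=2^k$ and $\ell=q^{5k}$.

For a polynomial $g$ of degree at most $2$ over $\mathbb F_q$, let $\tau(g)=g(0)+g(1)$. Fix a basis of the two-dimensional kernel of $\tau$. For $j\in\{0,\dots,q^2-1\}^2$, let $\chi_j$ be the kernel element with coordinates $j\bmod q$.

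**Words.** A word of level $0$ is a field element, which is also its *value*. A word $z$ of level $l$ is a concatenation of $q^5$ words $z[j,\alpha]$ of level $l-1$, with $\alpha\in\mathbb F_q$, in lexicographic order of $(j,\alpha)$.

The word $z$ *has value* $c$ if for every $j$ there is a polynomial $g_j$ of degree at most $2$ with $\tau(g_j)=c$ such that each $z[j,\alpha]$ has value $g_j(\alpha)$. Values add when words are added entrywise.

We read a word as a string by tagging each entry with its sequence of indices $\alpha$. A word is *plain* if its entries depend only on their tags. The constant word $\rho_l(c)$ with entries $c/2^l$ is plain and has value $c$. Define *masks*, which have value $0$, by
$$\mu_0=0,\qquad\mu_l[j,\alpha]=\mu_{l-1}+\rho_{l-1}(\chi_j(\alpha)).$$

**Claim A.** *If plain words $z,z'$ of level $l$ have equal values, then $z+\mu_l$ and $z'+\mu_l$ have a common subsequence of relative length at least $1-2l/q$.*

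Their polynomials $g,g'$ can be taken independent of $j$. Let $a\in\{0,\dots,q-1\}^2$ be the coordinates of $g-g'$, so that $g+\chi_j=g'+\chi_{j+a}$. Then $(z+\mu_l)[j,\alpha]$ and $(z'+\mu_l)[j+a,\alpha]$ are again masked plain words of equal value. The map $j\mapsto j+a$ is increasing and stays in range for at least a fraction $1-2/q$ of the indices. Induction proves the claim.

**Claim B.** *If words $z,z'$ of level $l$ have different values, then every common subsequence has relative length at most $4l/q$.*

Because of the tags, $z[j,\alpha]$ can be matched only with subwords $z'[j',\alpha]$. Number the subwords of each word in order. The two numbers of a matched pair are congruent modulo $q$, so their sum grows by at least $2$ from one pair to the next. Thus at most $q^5$ pairs occur.

These involve at most $2q^4$ pairs $(j,j')$. For each of them, the distinct polynomials $g_j$ and $g'_{j'}$ agree at no more than two points. So all but $4q^4$ pairs of subwords have different values, and induction proves the claim.

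Let $y_c=\rho_k(c)+\mu_k$, and let $\mathrm{LCS}$ denote the length of a longest common subsequence. Take any string $z$ of length $\ell$ and ten distinct values of $c$. Positions of $z$ matched to both $y_c$ and $y_{c'}$ form a common subsequence of those two strings. By Claim B and inclusion–exclusion, $\sum_c\mathrm{LCS}(z,y_c)\le\ell+45\ell/100$. Since $\mathrm{ed}\ge\ell-\mathrm{LCS}$, averaging over the ten values gives
$$\mathbb E_c\,\mathrm{ed}(z,y_c)\ge0.85\,\ell\quad\text{for uniform }c. \tag{9}$$

**The instance.** Encode $u=(u',u'')\in\mathbb F_q^{2^l}$ linearly as a plain word, by $E_0(u)=u$ and
$$E_l(u)[j,\alpha]=E_{l-1}\big((1-\alpha)u'+\alpha u''\big).$$
The entrywise product $E_l(u)E_l(w)$ has value $\langle u,w\rangle$. This follows by induction, using
$$g(X)=\langle(1-X)u'+Xu'',\ (1-X)w'+Xw''\rangle.$$

Draw a secret $\theta=(\theta_1,\dots,\theta_v)\in(\mathbb F_q^m)^v$ uniformly. In each round, draw a fresh uniform $w$ from the same space. At position $i$, predictor $a\in\mathbb F_q^v$ outputs the tagged entry
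$$\sum_sa_sE_k(w_s)_i+(\mu_k)_i.$$
The target is $y_c$ with $c=\langle\theta,w\rangle$. By Claim A, the path that chooses $a=(E_k(\theta_s)_i)_s$ at position $i$ always has loss at most $4k\ell/q\le\ell/100$.

*Full information.* In each of the first $mv$ rounds, $w$ lies outside the span of its predecessors with probability at least $1-1/q$. In that case $c$ is uniform given $w$ and the past, and (9) applies. This proves part 1.

*Semi-bandit.* The outputs along a path $\pi$ are $\ell$ affine forms in $w$. Their linear parts span a space $Z(\pi)$ of dimension at most $\ell$. If $\theta\notin Z(\pi)$, then $c$ is uniform and independent of those outputs.

Couple the observations with those of a game in which $c$ is always uniform and independent. In that game the learner's paths are independent of $\theta$. The two games therefore diverge with probability at most $Tq^{\ell-mv}\le Tr^{1-m}\le1/4$. By (9), the regret is at least $(0.85-0.25-0.01)\ell T\ge\ell T/2$. This proves part 2. ∎
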